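# Independent Learning in Discounted Markov Games Takes $N^{\Theta(\log\log N)}$ Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study radically uncoupled learning of coarse correlated equilibria (CCE) in general-sum Markov games, against history-dependent deviations. Yorulmaz, Aydın and Başar (2026) reach an $\varepsilon$-CCE of a horizon-$H$ game in a number of episodes that grows as $\varepsilon^{-(H+1/3)}$. For a discounted game of description length $N$, a fixed discount factor and $\varepsilon=1/N$, their bound is $N^{O(\log N)}$. We lower the exponent $H+1/3$ to $2\lceil\log_2H\rceil+5$, up to logarithmic factors, and the discounted bound to $N^{O(\log\log N)}$. Under ETH for PPAD, we show that the latter bound is optimal up to the constant in the exponent, when the number of players is part of the input. Our guarantees extend to partial feedback without a reachability assumption. The main tool is a no-regret algorithm whose actions reveal very little about the round in which they are played.

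## 1 Introduction

In a Markov game, several agents act on a common state and each minimizes its own cost. Learning is *radically uncoupled* if each agent uses only its own feedback, with no communication or shared randomness. In normal-form games, no-regret learning reaches a CCE quickly under this restriction. Markov games are harder because a deviating agent can watch the beginning of an episode, infer which policies are in use, and exploit them for the remainder. Foster, Golowich and Kakade (2023) turned this observation into a hardness theorem for long horizons.

The closest work to ours is Yorulmaz, Aydın and Başar (2026), cited below as YAB. With $m$ players and at most $A_{\max}$ actions each, their Theorem 1 gives an $\varepsilon$-CCE after
$$\big(\mathrm{poly}(m,H,\log A_{\max})/\varepsilon\big)^{H+1/3}$$
episodes. Each layer learns on its own time scale, which costs a factor $1/\varepsilon$ per layer. For a fixed discount factor, truncation then gives a quasi-polynomial bound.

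They also show that, for each polynomial bound on the number of episodes, some inverse-polynomial accuracy is hard to reach. Since that accuracy depends on the polynomial, algorithms polynomial in $1/\varepsilon$ are not excluded. They leave the following question open:

> *What is the complexity of independently learning a CCE in a discounted general-sum Markov game?*

Our contributions are as follows.

1. In Section 3, we give a deterministic, radically uncoupled algorithm that needs
$$\big(2m\log(2A_{\max})\log(4H/\varepsilon)\big)^{O(H)}\,\varepsilon^{-(2\lceil\log_2H\rceil+5)}$$
episodes under full feedback (Theorem 1). The bound does not depend on the number of states. Theorem 2 treats partial feedback and removes the reachability assumption of YAB.

2. In Section 4, we deduce that $N^{O(\log\log N/(1-\gamma))}$ episodes and time suffice for accuracy $1/N$ at discount factor $\gamma$ (Theorem 3 and Corollary 1).

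3. In Section 5, we prove a matching lower bound under ETH for PPAD, the hypothesis used by YAB (Theorem 4). It applies to centralized algorithms as well.

Our finite-horizon exponent is smaller than that of YAB for $H\ge13$; for shorter horizons theirs is smaller. Our hard games have $O((\log N)^{1/5})$ players, so we do not claim optimality for a fixed number of players.

## 2 Preliminaries and Notations

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, and $\Delta(X)$ for the distributions on $X$. Total variation distance, $\mathrm{TV}$, is half the $\ell_1$ distance. Logarithms are natural unless a base is shown.

### 2.2 Finite-horizon Markov games

A game $G$ has $m$ players, disjoint state layers $S_1,\dots,S_{H+1}$ with $S$ states in total, and an initial state $s_1$. Player $i$ has actions $A_i\subseteq[A_{\max}]$, where $A_{\max}\ge2$. At $s\in S_h$ with $h\le H$, a joint action $\mathbf a$ costs player $i$ the amount $\ell_h^i(s,\mathbf a)\in[0,1]$. The next state is drawn from $P_h(\cdot\mid s,\mathbf a)$.

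A *general* policy may depend on all past states and joint actions. A *Markov* policy depends only on the current layer and state. For a product profile $\pi$, let $V_h^{i,\pi}(s)$ be player $i$'s expected remaining cost at $s\in S_h$. Let $Q_h^{i,\pi}(s,a)$ be that cost when her current action is replaced by $a$.

In episode $t$ the players use a product Markov profile $\pi_t$. The regret of player $i$ is
$$\mathrm{Reg}_T^i=\sup_{\mu\text{ general}}\sum_{t=1}^T\Big[V_1^{i,\pi_t}(s_1)-V_1^{i,\mu\odot\pi_t^{-i}}(s_1)\Big],$$
where $\mu\odot\pi^{-i}$ replaces her policy by $\mu$. The uniform mixture of $\pi_1,\dots,\pi_T$ is an *$\varepsilon$-CCE* if $\mathrm{Reg}_T^i\le\varepsilon T$ for every $i$.

We use the two feedback models of YAB.

- Under **full feedback**, player $i$ receives $Q_h^{i,\pi_t}(s,a)$ for all $h,s,a$.
- Under **partial feedback**, she sees only the visited states, her own actions and her own costs.

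Players know $m,H,A_{\max},\varepsilon$ and the state set, and they count episodes. Under partial feedback, each also knows her own index and the confidence level $\delta$.

### 2.3 Discounted and truncated Markov games

In a discounted game the cost at step $h$ has weight $\gamma^{h-1}$, where $\gamma\in(0,1)$. The horizon $\bar H$ may be infinite, in which case states, costs and transitions do not depend on $h$. Regret and CCE are defined as above. The *$L$-step truncation* is the finite-horizon game with costs $\gamma^{h-1}\ell_h^i$ for $h\le L$. Its policies are extended to the original game by uniform play after step $L$.

## 3 Main Algorithm and Results for Episodic Markov Games

Suppose that each state carries a list of $K$ product distributions produced by no-regret learning. If a mediator drew a fresh list index at every layer, backward induction would give a CCE. Enumerating all index sequences removes the mediator, but takes $K^H$ episodes. We will make the actions reveal so little about the index that a much shorter deterministic schedule suffices.

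Fix $\varepsilon\in(0,1]$. Let $q$ be the least integer with $2^{-q}\le\varepsilon/(32H^2)$, and let $B$ be the least power of two with $B\ge\max\{1,\log A_{\max}\}$. Set
$$\theta=2^{-q},\qquad K=B/\theta^2,\qquad \Lambda=120\,m^2Bq,\qquad D=\lceil\log_2H\rceil .$$
Thus $\Lambda=O\big(m^2\log(2A_{\max})\log(4H/\varepsilon)\big)$.

### 3.1 Episodic Markov games under full feedback

The local learner keeps a multiplicative-weights distribution $p$ and an *anchor* $\nu$, which moves only when $p$ pulls away from it. The learner tilts its play toward actions that have risen above their anchors. This earns negative regret whenever the anchor moves up, and the gain pays for a smaller step size.

**Algorithm 1: Anchored Multiplicative Weights**

Set $\rho=1/m$, $\eta=\theta$, $U=0$, and let $p=\nu$ be uniform on $A_i$. For $k=1,\dots,K$:

1. Put $\phi(a)=p(a)/\nu(a)-1$ and output $x_k(a)=p(a)\big(1+\phi(a)-\langle p,\phi\rangle\big)$.
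2. Receive $g_k\in[0,1]^{A_i}$ and put $p'(a)=p(a)\dfrac{1-\eta g_k(a)}{1-\eta\langle p,g_k\rangle}$.
3. Let $\nu'(a)$ be the point of $[\,p'(a)/(1+\rho),\,p'(a)\,]$ nearest to $\nu(a)$.
4. Add $\|(\nu'-\nu)_+\|_1$ to $U$, and replace $(p,\nu)$ by $(p',\nu')$.
5. If $U\ge15mB$, start a new *phase*: halve $\eta$, set $U=0$, and reset $p,\nu$ to uniform.

**Lemma 1.** *The following hold for arbitrary loss sequences.*

*(a) For every action $a$, $\ \sum_{k}\big(\langle x_k,g_k\rangle-g_k(a)\big)\le5\theta K$.*

*(b) If each player $j$ in a set $\mathcal J\subseteq[m]$ runs Algorithm 1 and outputs $x_1^j,\dots,x_K^j$, then*
$$\sum_{(a_j)_{j\in\mathcal J}}\ \max_{k\in[K]}\ \prod_{j\in\mathcal J}x_k^j(a_j)\le\Lambda .$$

The logarithm of the sum in (b) is the *maximal leakage* from the index to the joint action. For general lists the sum can be as large as $K$.

To describe the schedule, consider finite-valued outputs $o_1,\dots,o_n$ driven by indices $k_1,\dots,k_n\in[K]$, with $o_h\sim\Phi_h(\cdot\mid o_{<h},k_h)$. Call this a *$\Lambda$-process* if
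$$\sum_o\max_k\Phi_h(o\mid o_{<h},k)\le\Lambda\qquad\text{for every }h\text{ and }o_{<h}.$$

**Lemma 2.** *There are a set $Z$ with $|Z|\le\Lambda^{O(H)}\varepsilon^{-(2D+2)}$ and a map $\sigma:Z\to[K]^H$ with the following property. For every $\Lambda$-process of length $H$, the output law under $\sigma(z)$, with $z$ uniform on $Z$, is within $\mathrm{TV}$ distance $\theta$ of the output law under independent uniform indices. The map is computed deterministically from $K,H,\Lambda,\theta$ in time polynomial in $|Z|$.*

Each player $i$ runs one copy of Algorithm 1 at each nonterminal state $s$, with outputs $x_k^{i,s}$. We use two families of profiles.

- The profile $\pi^z$ plays $x^{i,s}_{\sigma_h(z)}$ at $s\in S_h$.
- The profile $\pi^{h,k,z}$ plays uniformly before layer $h$, plays $x_k^{i,s}$ at layer $h$, and follows $\pi^z$ afterwards.

**Algorithm 2: Scheduled Backward Learning (player $i$)**

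1. For $h=H,\dots,1$ and $k=1,\dots,K$:
   - Obtain $x_k^{i,s}$ for every $s\in S_h$.
   - For each $z\in Z$ in lexicographic order, play player $i$'s part of $\pi^{h,k,z}$ for one episode.
   - Compute $\widetilde Q_{h,k}^i(s,a)=|Z|^{-1}\sum_zQ_h^{i,\pi^{h,k,z}}(s,a)$.
   - Give the copy at $s$ the loss $g_k^{i,s}=\widetilde Q^i_{h,k}(s,\cdot)/H$, rounded down to multiples of $\theta$.
2. Afterwards, cycle through $z\in Z$ and play player $i$'s part of $\pi^z$.

The schedule is a fixed function of the episode counter and does not depend on costs or transitions. No random bits are shared, and regret is evaluated on the product profiles actually played.

**Theorem 1.** *If all players run Algorithm 2, then $\mathrm{Reg}_T^i\le\varepsilon T$ for every player $i$ and every $T\ge T_\varepsilon$, where*
$$T_\varepsilon=\big\lceil4H^2K|Z|/\varepsilon\big\rceil\le\Lambda^{O(H)}\,\varepsilon^{-(2\lceil\log_2H\rceil+5)} .$$

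*Proof outline.* With independent indices, Lemma 1(a) and backward induction bound the gain from any deviation. By Lemma 1(b), the trajectory is a $\Lambda$-process, even when one player deviates to a general policy. Lemma 2 therefore transfers the bound to the schedule. Step 1 takes a small fraction of the episodes. Appendix B gives the full proof. ∎

### 3.2 Episodic Markov games under partial feedback

All players see the same states, so each can maintain the same set $\mathcal K$ of *known* states. For each $s\in\mathcal K$, a player stores her part of a profile $\pi^{(s)}$ that has often reached $s$. Let $G_{\mathcal K}$ be the game in which unknown states have zero cost and lead to cost-free dummy states for the rest of the episode.

Put
$$\kappa=\frac{\theta}{3S},\qquad M=S^2KmA_{\max}|Z|,\qquad n_0=\Big\lceil\frac{8}{(\kappa\theta)^2}\log\frac{2SM}{\delta}\Big\rceil .$$
A *batch* consists of $n_0$ episodes with one product Markov profile. All loops use a fixed order.

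**Algorithm 3: Scheduled Backward Learning with Exploration**

Start with $\mathcal K=\emptyset$.

1. Run Step 1 of Algorithm 2 afresh for $G_{\mathcal K}$, with zero losses at unknown states and estimated $Q$-values at known states. At iteration $(h,k)$, play one batch for each $s\in\mathcal K\cap S_h$, $i\in[m]$, $a\in[A_{\max}]$ and $z\in Z$:
   - Follow $\pi^{(s)}$ before layer $h$ and $\pi^{h,k,z}$ from layer $h$ on, except that player $i$ plays $a$ at layer $h$. If $a\notin A_i$, she plays uniformly there and discards the batch.
   - Over the episodes that visit $s$, player $i$ averages her cost from layer $h$ up to, but excluding, the next unknown state. This is her estimate of $Q_h^{i,\pi^{h,k,z}}(s,a)$. It is zero if there is no visit.
2. Play one batch with each $\pi^z$. If an unknown nonterminal state $s$ appears in at least a $2\kappa$ fraction of some batch, take the first such pair $(s,z)$. Add $s$ to $\mathcal K$, store $\pi^{(s)}=\pi^z$, and return to Step 1.
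3. Otherwise, cycle through the profiles $\pi^z$ forever.

**Theorem 2.** *Let $\delta\in(0,1)$. In any finite-horizon Markov game, if all players run Algorithm 3, then with probability at least $1-\delta$ we have $\mathrm{Reg}_T^i\le\varepsilon T$ for every $i$ and every $T\ge T_{\varepsilon,\delta}$, where*
$$T_{\varepsilon,\delta}\le S^4A_{\max}\log(SA_{\max}/\delta)\,\Lambda^{O(H)}\,\varepsilon^{-(2\lceil\log_2H\rceil+9)} .$$

*Proof outline.* Step 1 finds a CCE of $G_{\mathcal K}$. A deviation costs at least as much in $G$ as in $G_{\mathcal K}$. When the test in Step 2 adds no state, the prescribed play costs almost the same in the two games. Appendix C gives the details. ∎

## 4 Approximating Equilibria in Discounted Markov Games

We use the truncation argument of YAB (their Theorem 3). Set
$$u=\log\frac4{(1-\gamma)\varepsilon},\qquad L=\min\Big\{\bar H,\Big\lceil\frac{u}{1-\gamma}\Big\rceil\Big\}.$$

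**Theorem 3.** *Run Algorithm 2 with accuracy $\varepsilon/2$ on the $L$-step truncation. Then every player's discounted regret is at most $\varepsilon T$ for all $T\ge T^\gamma_\varepsilon$, where*
$$T_\varepsilon^\gamma\le\big(2mu\log(2A_{\max})\big)^{O(u/(1-\gamma))}.$$
*For Algorithm 3 the same holds with probability at least $1-\delta$, with the bound multiplied by $S^4A_{\max}\log(SA_{\max}/\delta)$.*

*Proof.* The discarded cost is nonnegative. It is zero if $L=\bar H$, and otherwise at most $\gamma^L/(1-\gamma)\le e^{-u}/(1-\gamma)\le\varepsilon/2$. So truncation adds at most $\varepsilon/2$ to the average regret.

Apply Theorems 1 and 2 with horizon $L\le2u/(1-\gamma)$ and at most $S(L+1)$ states. Here $q=O(u)$, so $\log\Lambda=O\big(\log(2mu\log(2A_{\max}))\big)$. Moreover,
$$(2D+9)\log(2/\varepsilon)=O\big(u\log(2u)+u/(1-\gamma)\big).$$
Substituting gives both bounds. ∎

An *explicit* game is given by its full rational cost and transition tables. Let $N$ be their total bit length.

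**Corollary 1.** *Fix a rational $\gamma\in(0,1)$. For explicit games with $N$ sufficiently large, Algorithm 2 reaches a $1/N$-CCE within $N^{O(\log\log N/(1-\gamma))}$ episodes and bit operations. The latter count includes computing the feedback.*

*Proof.* Players with one action can be discarded. Then $m\le\log_2N$, $A_{\max}\le N$ and $u=O(\log N)$, which gives the episode bound.

For the running time, note that $p$ in Algorithm 1 is the normalization of products of at most $K$ factors $1-\eta g_k(a)$. Each factor has $O(q)$ bits, since there are at most $q$ phases (Appendix B.1). Every anchor coordinate equals a value of $p(a)$ or $p(a)/(1+\rho)$ from the current or an earlier round. Hence all policies have bit length polynomial in $N$ and $K$. Their $Q$-values can be computed exactly by backward induction in polynomial time. ∎

## 5 Computational Lower Bound for Discounted Markov Games

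ETH for PPAD asserts that EndOfALine instances of size $n$ require time $2^{\tilde\Omega(n)}$. We use it only through the following result.

**Fact 1** (Rubinstein, 2016, Theorem 1.2). *There is a constant $\varepsilon_\star>0$ such that, under ETH for PPAD, finding an $\varepsilon_\star$-approximate Nash equilibrium of an $n\times n$ bimatrix game requires time $n^{\log^{1-o(1)}n}$.*

We consider deterministic algorithms that output a list of product Markov profiles. Each profile is written as a finite prefix followed by uniform play.

**Theorem 4.** *Assume ETH for PPAD. There is an absolute constant $c>0$ such that the following holds for every rational $\gamma\in(0,1)$. No algorithm running in time $\exp((\log N)^{1.1})$ can output, for every explicit infinite-horizon $\gamma$-discounted game, a list of*
$$T\le N^{\,c\log\log N/\log(1/\gamma)}$$
*product Markov profiles whose uniform mixture is a $1/N$-CCE.*

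Writing a list takes time at least its length, so the same expression is a lower bound on worst-case running time. Together with Corollary 1, this shows that the complexity is $N^{\Theta(\log\log N)}$ for every fixed $\gamma$. For $\gamma\ge1/2$ we have $\log(1/\gamma)\le2(1-\gamma)$, so the complexity is
$$N^{\Theta(\log\log N/(1-\gamma))}$$
with absolute constants.

*Proof outline.* As in Foster, Golowich and Kakade (2023), we repeat a stage game and let a deviator learn which profile is in use. The history carries at most $\log T$ nats about that profile. Discounting allows only $H=\Theta(\log N)$ useful repetitions, so the stage game must stay hard when each repetition reveals $\Theta(\log\log N)$ nats.

To achieve this, we let an action be a table of $W=(\log N)^{\Theta(1)}$ candidate plans for a bimatrix game. The cost function runs exponential weights on the table. If a repetition reveals much less than $\log W$ nats, then $W$ plans sampled from the deviator's posterior usually include a near-best response. Small regret then forces an approximate Nash equilibrium. Appendix D gives the full proof. ∎

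## 6 Conclusion

Under ETH for PPAD, independent learning in explicit discounted Markov games has complexity $N^{\Theta(\log\log N)}$. Both bounds come from the same quantity: the information that one step of play reveals about the episode. It remains open whether polynomial time is possible for a fixed number of players. Our algorithm also commits after a learning stage, and it would be interesting to obtain the same bound with dynamics that keep updating.

## References

- N. Alon, O. Goldreich, J. Håstad, R. Peralta (1992). Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms*.
- I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, B. H. Zhang (2026). Normal-form correlation in Markov games. arXiv:2610.03621.
- I. Anagnostides, G. Farina, I. Panageas, T. Sandholm (2022). Optimistic mirror descent either converges to Nash or to strong coarse correlated equilibria in bimatrix games. *NeurIPS*.
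- R. Brafman, M. Tennenholtz (2002). R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*.
- N. Cesa-Bianchi, G. Lugosi (2006). *Prediction, Learning, and Games*.
- F. Chen, C. Daskalakis, G. Farina, N. Golowich, C. Platanos (2026). On the computation of sparse equilibria in normal-form games. arXiv:2612.12219.
- C. Daskalakis, N. Golowich, K. Zhang (2023). The complexity of Markov equilibrium in stochastic games. *COLT*.
- D. Foster, N. Golowich, S. Kakade (2023). Hardness of independent learning and sparse equilibrium computation in Markov games. *ICML*.
- P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan (2010). The communication complexity of correlation. *IEEE Trans. Inf. Theory*.
- R. Impagliazzo, N. Nisan, A. Wigderson (1994). Pseudorandomness for network algorithms. *STOC*.
- I. Issa, A. Wagner, S. Kamath (2020). An operational approach to information leakage. *IEEE Trans. Inf. Theory*.
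- S. Kalyanaraman, C. Umans (2007). Algorithms for playing games with limited randomness. *ESA*.
- B. Peng, A. Rubinstein (2024). The complexity of approximate (coarse) correlated equilibrium for incomplete information games. arXiv:2406.02357.
- B. Peng, F. Zhang (2023). Online prediction in sub-linear space. *SODA*.
- A. Rubinstein (2016). Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*; arXiv:1606.04550.
- A. E. Yorulmaz, U. Aydın, T. Başar (2026). Independent reinforcement learning in discounted Markov games. arXiv:2609.00504.

## Appendix A. Related Work

With shared randomness, backward induction and no-regret learning give polynomial guarantees (Daskalakis, Golowich and Zhang, 2023). Foster, Golowich and Kakade (2023) note that learning first and committing afterwards then gives sublinear regret. For a fixed number of players, Anagnostides et al. (2026) efficiently compute even normal-form correlated equilibria. These equilibria are executed with fresh correlated randomness and are not short lists of product profiles. Hardness of short lists was proved for extensive-form games by Peng and Rubinstein (2024) and for normal-form games by Chen et al. (2026), in both cases for subpolynomial lengths.

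Our upper bound uses several known ideas. The schedule is the generator of Impagliazzo, Nisan and Wigderson (1994), built from the small-bias sets of Alon et al. (1992). We tune each level to the leakage of the block it handles. Kalyanaraman and Umans (2007) used related tools to save randomness in games. Maximal leakage is studied by Issa, Wagner and Kamath (2020). Negative regret caused by movement appears in Anagnostides et al. (2022), and Peng and Zhang (2023) use negative regret to keep a pool of experts small. The known-state construction follows Brafman and Tennenholtz (2002) and Daskalakis, Golowich and Zhang (2023).

Our lower bound uses the repetition idea of Foster, Golowich and Kakade (2023) and the discounted embedding of YAB. The sampling step in Lemma 5 is a form of rejection sampling, as in Harsha et al. (2010), and Lemmas 3 and 4 follow the usual pattern of mean-field approximation. To our knowledge, Algorithm 1, its leakage bound and the stage game of Appendix D are new.

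## Appendix B. Convergence Analysis of Algorithm 2

### B.1 Proof of Lemma 1

The algorithm maintains $p/(1+\rho)\le\nu\le p$, so $0\le\phi\le\rho\le1$. Hence $x_k$ is a distribution, and
$$x_k\le(1+\rho)^2\nu,\qquad\|\nu\|_1\le1. \tag{1}$$

**One round.** For positive scalars let $F(p,\nu)=(p-\nu)^2/(2\nu)$. In each coordinate,
$$F(p',\nu)-F(p,\nu)=\phi\,(p'-p)+\frac{(p'-p)^2}{2\nu}.$$
We also have $F(p',\nu')\le F(p',\nu)-\rho(\nu'-\nu)_+$. Indeed, if $\nu'<\nu$, then $\nu'=p'$ and the left side is zero. If $\nu'>\nu$, then $p'/v\ge1+\rho$ for $v\in[\nu,\nu']$, so $\partial_vF(p',v)=(1-p'^2/v^2)/2\le-\rho$ on that interval.

Write $\mathcal F=\sum_aF(p(a),\nu(a))$, and let $\mathcal F'$ be its value at $(p',\nu')$. Summing over coordinates gives
$$\langle\phi,p'-p\rangle\ge\mathcal F'-\mathcal F+\rho\|(\nu'-\nu)_+\|_1-\sum_a\frac{(p'(a)-p(a))^2}{2\nu(a)}. \tag{2}$$

Put $\eta'=\eta/(1-\eta\langle p,g_k\rangle)$. Since $\eta\le1/32$, we have $\eta'\le\frac{32}{31}\eta$ and $0\le\eta'-\eta\le\frac{32}{31}\eta^2$. The definitions give
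$$p'(a)-p(a)=\eta'p(a)\big(\langle p,g_k\rangle-g_k(a)\big),\qquad\langle\phi,p'-p\rangle=\eta'\langle p-x_k,g_k\rangle. \tag{3}$$
As $p\le2\nu$, the last sum in (2) is at most $\eta'^2$. Using $|\langle p-x_k,g_k\rangle|\le1$, we obtain
$$\eta\langle p-x_k,g_k\rangle\ge\mathcal F'-\mathcal F+\rho\|(\nu'-\nu)_+\|_1-3\eta^2. \tag{4}$$

**Regret.** Consider one phase, and let $p_k$ be the value of $p$ in round $k$. Comparing the weight of action $a$ with the total weight gives
$$\prod_k(1-\eta g_k(a))\le|A_i|\prod_k(1-\eta\langle p_k,g_k\rangle).$$
Since $-x-x^2\le\log(1-x)\le-x$ on $[0,1/2]$,
$$\eta\sum_k\big(\langle p_k,g_k\rangle-g_k(a)\big)\le B+\eta^2K.$$
Now sum (4) over the phase. The potential $\mathcal F$ starts at zero and stays nonnegative, and $\eta^2K\le B$. So the regret of the phase against $a$ is at most $(5B-\rho U)/\eta$, where $U$ is taken at the end of the phase.

A completed phase has $\rho U\ge15B$, so its regret is at most $-10B/\eta$. The last phase has regret at most $5B/\eta$. If it is also the first phase, this equals $5B/\theta=5\theta K$. Otherwise it is cancelled by the preceding phase, whose step size is $2\eta$. This proves (a).

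**Leakage.** If $\nu'(a)>\nu(a)$, then (3) gives
$$\nu'(a)-\nu(a)\le\frac{p'(a)-p(a)}{1+\rho}\le2\eta p(a).$$
Thus $U\le2\eta K$. A phase with $\eta=2^{-j}\theta$ can therefore be completed only if $j\le q-3$, so there are at most $q$ phases.

Let $\nu_k$ be the anchor used in round $k$. Within a phase, the updates that do not trigger a reset increase it by less than $15mB$ in total. Passing to a new phase increases it by at most $1$. Hence
$$\sum_{k=2}^K\|(\nu_k-\nu_{k-1})_+\|_1\le15mBq+q-1\le16mBq-1. \tag{5}$$

Let $Y_k=\bigotimes_{j\in\mathcal J}\nu_k^j$. Changing one factor at a time and using $\|\nu_k^j\|_1\le1$ gives
$$\|(Y_k-Y_{k-1})_+\|_1\le\sum_{j\in\mathcal J}\|(\nu_k^j-\nu_{k-1}^j)_+\|_1 .$$
Pointwise, $\max_kY_k\le Y_1+\sum_{k\ge2}(Y_k-Y_{k-1})_+$. By (5), $\|\max_kY_k\|_1\le16m^2Bq$. By (1), the sum in (b) is at most $(1+1/m)^{2m}\cdot16m^2Bq\le\Lambda$. ∎

### B.2 Proof of Lemma 2

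**Construction.** We define maps $\sigma^{(j)}:\mathbb F_2^{d_j}\to[K]^{2^j}$. Let $d_0=\log_2K$, and let $\sigma^{(0)}$ be the binary numbering of $[K]$. For $j<D$, put
$$\lambda_j=\theta\,2^{-D}\Lambda^{-2^j},\qquad b_j=\lceil\log_2(d_j/\lambda_j)\rceil,\qquad d_{j+1}=d_j+2b_j .$$
Identify the field with $2^{b_j}$ elements with $\mathbb F_2^{b_j}$, using the lexicographically first irreducible polynomial. For field elements $\alpha,\alpha'$, let $v=(\langle\alpha^l,\alpha'\rangle)_{l=0}^{d_j-1}\in\mathbb F_2^{d_j}$, and define
$$\sigma^{(j+1)}(w,\alpha,\alpha')=\big(\sigma^{(j)}(w+v),\ \sigma^{(j)}(w)\big).$$
Take $Z=\mathbb F_2^{d_D}$, and let $\sigma$ consist of the first $H$ coordinates of $\sigma^{(D)}$. All of this is computable in time polynomial in $|Z|$.

**Error.** Let $\alpha,\alpha'$ be uniform. For nonzero $c\in\mathbb F_2^{d_j}$, the bit $\langle c,v\rangle=\langle\sum_lc_l\alpha^l,\alpha'\rangle$ is unbiased unless $\alpha$ is a root of $\sum_lc_lX^l$. Its bias is thus at most $d_j2^{-b_j}\le\lambda_j$. Expanding a nonnegative function $f$ in characters and applying Parseval's identity gives
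$$\mathbb E_w\big|\mathbb E_vf(w+v)-\mathbb Ef\big|\le\lambda_j(\mathbb Ef^2)^{1/2}\le\lambda_j\max f. \tag{6}$$

Let $e_j$ be the worst $\mathrm{TV}$ error of $\sigma^{(j)}$ over $\Lambda$-processes of length $2^j$. Then $e_0=0$. Split a process of length $2^{j+1}$ into halves with outputs $\tau$ and $\tau'$. Let $f_\tau(w)$ be the probability of $\tau$ under the indices $\sigma^{(j)}(w)$. Summing out the outputs from last to first gives $\sum_\tau\max f_\tau\le\Lambda^{2^j}$.

Given $\tau$ and the seed $w$ of the second half, the probabilities of $\tau'$ sum to one. So by (6), replacing $w+v$ with an independent seed changes the output law by at most
$$\sum_\tau\mathbb E_w\big|\mathbb E_vf_\tau(w+v)-\mathbb Ef_\tau\big|\le\lambda_j\Lambda^{2^j}=\theta2^{-D}.$$
The first half is a $\Lambda$-process, and so is the second half for each fixed $\tau$. Hence $e_{j+1}\le2e_j+\theta2^{-D}$, and $e_D\le\theta$. A process of length $H$ is padded to length $2^D$ with constant outputs.

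**Size.** We have $d_0\le\Lambda$, $\log_2(1/\lambda_j)=O(H\Lambda)$, and $d_{j+1}\le3d_j+2\log_2(1/\lambda_j)$. Since $2^D\le2H$, it follows that $d_D=O(H^3\Lambda)$. Therefore
$$|Z|\le K\prod_{j<D}(2d_j/\lambda_j)^2\le K\,(4Hd_D/\theta)^{2D}\Lambda^{4H}.$$
The claimed bound follows from $K\le\Lambda/\theta^2$, $1/\theta\le64H^2/\varepsilon$ and $H^{O(D)}=2^{O(H)}$. ∎

### B.3 From local regret to equilibrium

**Proposition 1.** *Suppose the lists at all states are produced by Algorithm 1 from losses satisfying*
$$|Hg_k^{i,s}(a)-\widetilde Q^i_{h,k}(s,a)|\le2H\theta\qquad\text{for all }i,h,k,s,a.$$
*Then the uniform mixture of $(\pi^z)_{z\in Z}$ is a $13H^2\theta$-CCE.*

*Proof.* Take the output of layer $h$ to be $(\mathbf a_h,s_{h+1})$. If player $i$ uses a general policy $\mu$, its law given the history $\tau_h$ and the index $k$ is
$$\mu(a_i\mid\tau_h)\prod_{j\ne i}x_k^{j,s_h}(a_j)\;P_h(s_{h+1}\mid s_h,\mathbf a).$$
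Only the product depends on $k$, so Lemma 1(b) shows that this is a $\Lambda$-process. The same holds without a deviation, and for play started at a later layer. By Lemma 2, each resulting expected cost changes by at most $H\theta$ when the schedule is replaced by independent uniform indices.

Let $\bar V_h^i$ be player $i$'s value under independent uniform indices, and put
$$\bar Q^i_{h,k}(s,a)=\mathbb E\big[\ell_h^i(s,a,\mathbf a_{-i})+\bar V^i_{h+1}(s')\big],$$
where the $a_j\sim x_k^{j,s}$ are independent and $s'\sim P_h(\cdot\mid s,a,\mathbf a_{-i})$. By the previous paragraph, $|\widetilde Q-\bar Q|\le H\theta$. So $Hg_k^{i,s}$ is within $3H\theta$ of $\bar Q^i_{h,k}(s,\cdot)$, and Lemma 1(a) gives
$$\bar V_h^i(s)=\frac1K\sum_k\langle x_k^{i,s},\bar Q^i_{h,k}(s,\cdot)\rangle\le\min_a\frac1K\sum_k\bar Q^i_{h,k}(s,a)+11H\theta. \tag{7}$$

With independent indices, $k_h$ is independent of $\tau_h$ and of the deviator's current action. Backward induction with (7) shows that, from any history ending at $s\in S_h$, her expected remaining cost is at least $\bar V_h^i(s)-11H\theta(H-h+1)$. She therefore gains at most $11H^2\theta$. Returning to the schedule adds $H\theta$ for the prescribed play and $H\theta$ for the deviation. ∎

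### B.4 Proof of Theorem 1

Rounding changes $Hg_k^{i,s}$ by at most $H\theta$, so Proposition 1 applies. Every complete cycle of Step 2 has average regret at most $13H^2\theta\le\varepsilon/2$. At most $(HK+1)|Z|$ episodes belong to Step 1 or to an incomplete cycle, and each contributes at most $H$. Thus
$$\mathrm{Reg}_T^i\le\varepsilon T/2+2H^2K|Z|,$$
which is at most $\varepsilon T$ for $T\ge T_\varepsilon$. The bound on $T_\varepsilon$ follows from Lemma 2 and $K=O(BH^4/\varepsilon^2)$. ∎

## Appendix C. Convergence Analysis of Algorithm 3

*Proof of Theorem 2.* Each return to Step 1 adds a nonterminal state, so there are at most $S$ passes. A pass uses at most $SKmA_{\max}|Z|$ batches. Hence Step 3 begins after at most $M$ batches.

Given the past, the episodes of a batch are independent and identically distributed. In a Step 2 batch, consider the empirical frequency of each state. In a Step 1 batch for $s$, consider the frequency $\hat p$ of $s$ and the mean $\hat y$ of $\mathbf 1\{s_h=s\}\,Y/H$, where $Y$ is the cost that player $i$ records. This gives at most $SM$ averages of $[0,1]$-valued variables. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all are within $\kappa\theta/4$ of their conditional means. Assume this event.

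Each stored profile $\pi^{(s)}$ then reaches $s$ with probability $p\ge\kappa$. Given a visit, $Y$ has mean $Q=Q_h^{i,\pi^{h,k,z}}(s,a)$, evaluated in $G_{\mathcal K}$. Since $\hat p\ge\kappa/2$,
$$\Big|\frac{\hat y}{\hat p}-\frac QH\Big|\le\frac{|\hat y-pQ/H|+|\hat p-p|}{\hat p}\le\theta .$$
After averaging and rounding, the losses satisfy the hypothesis of Proposition 1 for $G_{\mathcal K}$. At unknown and dummy states the zero losses are exact. So the final cycle is a $13H^2\theta$-CCE of $G_{\mathcal K}$.

The final test added no state. Hence each $\pi^z$ reaches any given unknown nonterminal state with probability at most $3\kappa$, and reaches some such state with probability at most $\theta$. Its cost in $G$ therefore exceeds its cost in $G_{\mathcal K}$ by at most $H\theta$. Every deviation costs at least as much in $G$ as in $G_{\mathcal K}$, because costs are nonnegative. So the cycle has average regret at most $14H^2\theta\le\varepsilon/2$ in $G$.

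As in Appendix B.4, $\mathrm{Reg}_T^i\le\varepsilon T/2+H(Mn_0+|Z|)$. It suffices to take $T_{\varepsilon,\delta}=\lceil4HMn_0/\varepsilon\rceil$. Substituting the parameters and using $\log|Z|=O(H^3\Lambda)$ gives the stated bound. ∎

## Appendix D. Proofs for the Computational Lower Bound (Section 5)

### D.1 The stage game

Take an $n\times n$ bimatrix game. For a side $p\in\{1,2\}$, write $\bar p=3-p$. Let $c_p(a,b)\in[0,1]$ be the cost to side $p$ of playing $a$ against $b$, extended bilinearly to mixed strategies. After rounding and halving $\varepsilon_\star$, we may assume that the entries have constant bit length.

Fix a constant $\beta\le\min\{1,\varepsilon_\star\}/30$ with $1/\beta$ an integer. Set
$$W=\lfloor(\log n)^{\beta/12}\rfloor,\qquad J=\lceil\beta^{-2}\log W\rceil,\qquad k=W^{4/\beta},\qquad R=e^{\beta J}\le e\,k^{1/4}.$$
In this appendix $n$ is large, and $o(1)$ denotes a quantity that tends to zero uniformly as $n\to\infty$.

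A *table* is an element of $\Omega=[n]^{W\times J}$. Given a pair $P=(P^1,P^2)$ of distributions on $\Omega$, define the following recursively for $r=1,\dots,J$.

- $X_r^p(\omega;P)\in\Delta([n])$ is the law of the entry $\omega(w,r)$ when the row $w$ is drawn with probability proportional to
$$\exp\Big(-\beta\sum_{r'<r}c_p\big(\omega(w,r'),y_{r'}^{\bar p}(P)\big)\Big).$$
- $y_r^p(P)=\mathbb E_{\omega\sim P^p}X_r^p(\omega;P)$.

The stage game has two groups of $k$ players, and each player $i$ chooses a table $\omega^i$. Let $\widehat P$ be the pair of empirical distributions of the two groups' tables. The cost of player $i$ in group $p$ is
$$\frac1J\sum_{r=1}^Jc_p\big(X_r^p(\omega^i;\widehat P),\,y_r^{\bar p}(\widehat P)\big), \tag{8}$$
stored to accuracy $\beta$ as a number in $[0,1]$ of constant bit length.

### D.2 Stability and concentration

**Lemma 3.** *Let $P,P'$ be two pairs of distributions. Let $\mathcal B^p\subseteq[n]$ contain all entries of all tables in the support of $P'^p$. Put*
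$$\xi=\max_{p,\,r,\,a\in\mathcal B^p}\Big|\mathbb E_{\omega\sim P'^{\bar p}}\,c_p\big(a,X_r^{\bar p}(\omega;P)\big)-c_p\big(a,y_r^{\bar p}(P)\big)\Big| .$$
*Then for all $p$, $r$, $a\in\mathcal B^p$ and $\omega$ in the support of $P'^p$,*
$$\big|c_p(a,y_r^{\bar p}(P'))-c_p(a,y_r^{\bar p}(P))\big|\le R\xi,\qquad\|X_r^p(\omega;P')-X_r^p(\omega;P)\|_1\le R\xi .$$

*Proof.* Let $e_r$ and $e_r'$ be the maxima of the two left sides at step $r$. The softmax map is 1-Lipschitz from $\ell_\infty$ to $\ell_1$: at an output $x$, its derivative in direction $v$ has norm $\sum_wx_w|v_w-\langle x,v\rangle|\le\|v\|_\infty$, by Cauchy–Schwarz. Hence $e_r'\le\beta\sum_{r'<r}e_{r'}$. The triangle inequality gives $e_r\le\xi+e_r'$. By induction,
$$\xi+\beta\sum_{r'<r}e_{r'}\le(1+\beta)^{r-1}\xi\le R\xi. \qquad∎$$

The same recursion shows that numerical errors are amplified by at most $R$. So (8) and the $y_r^p(P)$ can be computed to accuracy $\beta$ in time polynomial in $|\Omega|$ and the input length.

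For a row $e\in[n]^J$, define
$$v^p(P)=\frac1J\sum_rc_p\big(y_r^p(P),y_r^{\bar p}(P)\big),\qquad v_*^p(P)=\frac1J\sum_r\min_ac_p\big(a,y_r^{\bar p}(P)\big),$$
$$f^p(e;P)=\frac1J\sum_rc_p\big(e_r,y_r^{\bar p}(P)\big)-v_*^p(P)\in[0,1].$$

**Lemma 4.** *Let the players draw their tables independently, and let $P^p$ be the average of the mixed strategies in group $p$.*

*(a) The average expected cost in group $p$ is at least $v^p(P)-\beta-o(1)$.*

*(b) If one player in group $p$ switches to a fixed table $\omega$, her expected cost is at most*
$$v_*^p(P)+\min_wf^p(\omega(w,\cdot);P)+3\beta+o(1).$$

*Proof.* In both cases apply Lemma 3 with $P'=\widehat P$, and let $\mathcal B^p$ be the set of entries in the tables of group $p$. Condition on those tables, which fixes at most $kWJ^2$ pairs $(a,r)$. For each pair, the expectation in the definition of $\xi$ is an average of $k$ independent $[0,1]$-valued variables. Its mean is within $1/k$ of $c_p(a,y_r^{\bar p}(P))$, since at most one player has switched. Hoeffding's maximal inequality, applied for both values of $p$, gives
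$$R\,\mathbb E\xi\le R\Big(\frac1k+\sqrt{\frac{2\log(2kWJ^2)}k}\Big)=o(1).$$

For (a), replace $\widehat P$ by $P$ in the second argument of (8), and then in the first. By Lemma 3 the change is at most $2R\xi$. The expected group average of the resulting expression is $v^p(P)$. Rounding contributes $\beta$.

For (b), exponential weights with $W$ experts and step size $\beta$ has regret at most $\log W/\beta+\beta J/8$ on any $J$ loss vectors in $[0,1]^W$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Hence (8) is at most
$$\min_w\frac1J\sum_rc_p\big(\omega(w,r),y_r^{\bar p}(\widehat P)\big)+2\beta .$$
Replacing $\widehat P$ by $P$ costs at most $R\xi$, and rounding costs $\beta$. ∎

### D.3 A deviation from posterior samples

Repeat the stage game $H$ times, with one state per layer. Take product Markov profiles $\pi_1,\dots,\pi_T$, and let $t$ be uniform on $[T]$. Let $P_{t,h}$ be the pair of group averages of the strategies $\pi^j_{t,h}$.

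**Lemma 5.** *Suppose $\log T\le\beta H\log W$. Then each player $i$, in group $p$, has a general policy whose tables $\omega_1,\dots,\omega_H$ satisfy*
$$\frac1H\sum_{h=1}^H\mathbb E\min_wf^p\big(\omega_h(w,\cdot);P_{t,h}\big)\le2\beta+o(1).$$

*Proof.* Let $O_h$ be the opponents' tables at layer $h$. Their law does not depend on player $i$'s play, and all these tables are independent given $t$. Let $I_h=I(t;O_h\mid O_{<h})$ be the conditional mutual information. By the chain rule,
$$\sum_hI_h\le\log T\le\beta H\log W. \tag{9}$$

*Step 1: a good row that depends on the current tables.* Fix $h$. For $j\ne i$, let $\tilde\pi^j$ be the conditional law of player $j$'s table, given $O_{<h}$ and the layer-$h$ tables of the opponents with smaller index. Let $\tilde\pi^i$ be uniform, and let $\widetilde P$ be the pair of group averages of these laws. The chain rule gives
$$\sum_{j\ne i}\mathbb E\,\mathrm{KL}(\pi^j_{t,h}\,\|\,\tilde\pi^j)=I_h .$$
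By Pinsker's inequality and Cauchy–Schwarz,
$$\mathbb E\max_{p'}\mathrm{TV}\big(P^{p'}_{t,h},\widetilde P^{p'}\big)\le\frac1k+\sqrt{I_h/k}.$$

Let $e^*_r$ be the first best response of side $p$ to $y_r^{\bar p}(\widetilde P)$. Apply Lemma 3 to $P_{t,h}$ and $\widetilde P$ with $\mathcal B^1=\mathcal B^2=[n]$. Then $\xi$ is at most the maximum above, and $f^p(e^*;P_{t,h})\le2R\xi$. Hence
$$\mathbb Ef^p(e^*;P_{t,h})\le2R\big(1/k+\sqrt{I_h/k}\big). \tag{10}$$
The row $e^*$ is a function of $O_{\le h}$, so $I(t;e^*\mid O_{<h})\le I_h$.

*Step 2: sampling that row in advance.* Let $\psi$ be the law of $e^*$ given $O_{<h}$, and let $\psi_t$ be its law given $(t,O_{<h})$. Player $i$ draws the $W$ rows of $\omega_h$ independently from $\psi$. This uses only the history, so it defines a general policy.

Fix $(t,O_{<h})$ and write $f=f^p(\cdot\,;P_{t,h})$. Call a row $e$ *bad* if $\psi_t(e)>\sqrt W\psi(e)$. Since $(\log x)_+\le x$, we have $\mathbb E_{\psi_t}(\log(\psi/\psi_t))_+\le1$. Markov's inequality applied to $(\log(\psi_t/\psi))_+$ then gives
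$$\psi_t(\text{bad})\le\frac{2\,(\mathrm{KL}(\psi_t\|\psi)+1)}{\log W}.$$

For $x\in[0,1]$, let $s$ be the $\psi_t$-mass of the rows that are not bad and satisfy $f\le x$. These rows have $\psi$-mass at least $s/\sqrt W$. The probability that all $W$ samples miss them is at most
$$e^{-s\sqrt W}\le1-s+e^{-\sqrt W}\le\psi_t(f>x)+\psi_t(\text{bad})+e^{-\sqrt W},$$
where the first inequality is convexity in $s$. Integrating over $x$ and averaging over $(t,O_{<h})$ yields
$$\mathbb E\min_wf^p(\omega_h(w,\cdot);P_{t,h})\le\mathbb Ef^p(e^*;P_{t,h})+\frac{2(I_h+1)}{\log W}+e^{-\sqrt W}.$$

Now average over $h$. By (9), (10), concavity of the square root and $R\le ek^{1/4}$, the first term averages to $o(1)$. By (9), the other two average to at most $2\beta+o(1)$. ∎

### D.4 Proof of Theorem 4

**The discounted game.** Let $H=\lceil(\log n)^{5/3}\rceil$. The game moves deterministically through states $1,\dots,H$ and then enters a cost-free absorbing state. At state $h$ the costs are those of the stage game multiplied by $\gamma^{H-h}$. The discounted cost is thus $\gamma^{H-1}$ times the total cost of the repeated game. We pad the description with $\lceil\gamma^{-H}\rceil$ unreachable, cost-free absorbing states.

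Since $k\le(\log n)^{1/3}$, the number of joint actions is
$$n^{2kWJ}\le\exp\big((\log n)^{3/2}\big)=e^{o(H)}.$$
For large $n$ the description length therefore satisfies $\gamma^{-H}\le N\le\gamma^{-3H}$. The game has $2k=O((\log N)^{1/5})$ players and can be written down in time polynomial in $N$.

**Extracting a Nash equilibrium.** Put $c=\beta^2/144$, and suppose that an algorithm as in the theorem exists. Run it on this game. For large $n$ we have $\log\log N\le2\log\log n$ and $\log W\ge(\beta/24)\log\log n$. Hence its list satisfies
$$\log T\le3cH\log\log N\le\beta H\log W,$$
so Lemma 5 applies.

The mixture is a $1/N$-CCE of the discounted game. So in the repeated game, each deviation gains at most $\gamma^{-(H-1)}/N\le1\le\beta H$.

Consider the deviation of Lemma 5. Given $t$, the history and the deviator's current table, the opponents' current tables are independent with laws $\pi^j_{t,h}$. By Lemmas 4(b) and 5, a deviator in group $p$ pays per layer at most
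$$\mathbb E_{t,h}\,v_*^p(P_{t,h})+5\beta+o(1),$$
where $h$ is uniform on $[H]$. Average the CCE inequalities over the group and use Lemma 4(a). This gives
$$\mathbb E_{t,h}\big[v^p(P_{t,h})-v_*^p(P_{t,h})\big]\le7\beta+o(1)\qquad(p=1,2).$$

Add the two inequalities. For some $(t,h,r)$, the best-response gains of the two sides at $\big(y_r^1(P_{t,h}),y_r^2(P_{t,h})\big)$ sum to at most $15\beta$. Compute all $THJ$ such pairs, with each strategy accurate to $\beta$ in total variation. This changes each sum by at most $6\beta$. The best computed pair is therefore a $21\beta$-approximate Nash equilibrium, and $21\beta\le\varepsilon_\star$.

**Running time.** The whole procedure takes time polynomial in $\exp((\log N)^{1.1})$. For fixed $\gamma$ this is $\exp\big(O((\log n)^{11/6})\big)$, which contradicts Fact 1. ∎
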